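\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algcompatible}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Reversible Power Homotopy:\\ Global Optimization from the Mass of One Concave Cap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Power homotopy methods maximize a non-convex function $f$ by raising the power $N$ in $e^{Nf}$ until the mass gathers near the global maximum. We give a condition under which this mechanism yields a polynomial algorithm. Let $f$ be measurable on $[0,1]^d$ and let $M$ be a given target value, such as $\max f$. Suppose that, on some convex set, $f$ lies above a concave function $g$ with values in $[M-1,M]$ and maximum $M$. Suppose also that $e^{Ng}$ accounts for a fraction at least $\rho$ of the integral of $e^{N\min(f,M)}$ for all $0\le N\le 3d/\varepsilon$. Nothing else is assumed about the landscape. We give an algorithm, in which the power moves down as well as up, that finds a value at least $M-\varepsilon$ with high probability in $\mathrm{poly}(d,\log(1/\varepsilon))\,\rho^{-4}$ evaluations. If the convex set contains a ball of radius $r$, then $\mathrm{poly}(d,1/r,1/\varepsilon)\,\rho^{-1}$ evaluations suffice, and this exponent of $\rho$ is optimal. Both bounds extend to maximizing the best-case value of a stochastic objective whose samples lie above $g$ with probability bounded below. The first bound fails exponentially if $g$ is only star-concave.
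\end{abstract}

\section{Introduction}
We study the stochastic optimization problem
\begin{equation}\label{problem}
\max_{w\in\W}\ G(w):=\E_{x\sim\mathcal D}[f_w(x)],\qquad \W=[0,1]^d,\quad d\ge2,
\end{equation}
where $f$ is real-valued and jointly measurable. One \emph{evaluation} at $w$ returns $f_w(x)$ for a fresh sample $x$. A deterministic objective is the case in which $f$ does not depend on $x$.

Xu's Progressive Power Homotopy (Prog-PowerHP, \cite{Xu}) ascends the surrogate $F_{N,\sigma}(\mu)=\E_{w\sim\mathcal N(\mu,\sigma^2I),\,x\sim\mathcal D}[e^{Nf_w(x)}]$ while increasing $N$. Its analysis rests on an alignment assumption: the maximizer $w^*$ of $G$ also maximizes the best-case fitness $\Psi(w)=\operatorname{ess\,sup}_x f_w(x)$. For large $N$, a neighborhood of $w^*$ then carries almost all of the mass of $\E[e^{Nf}]$. The iteration bound in \cite{Xu}, however, is a bound for making $\nabla F_{N,\sigma}$ small, and this gradient can be tiny far from $w^*$. Regularity and alignment alone cannot give a polynomial bound for locating $w^*$, since a smooth bump hidden in one of $2^d$ subcubes satisfies both.

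So we ask when a statement about mass can be turned into an efficient algorithm. The polynomial guarantees we know constrain the shape or connectivity of the whole landscape, or of nearly all of its mass. We show that it is enough to control one piece, which may hold only a small part of the mass.

Fix an accuracy $\varepsilon\in(0,1)$ and a target value $M$. Replacing $f$ by $\min(f-M,0)$, we assume unless stated otherwise that $M=0$ and $f\le0$. An algorithm \emph{succeeds} if it returns a point $w$ at which it has observed $f_w(x)\ge-\varepsilon$. For a deterministic objective with $M=\max f$, this is global optimization. In the stochastic case it is optimization of $\Psi$, which locates $w^*$ under the alignment assumption (Corollary \ref{cor:aligned}). Write
\[
Z_N=\int_{\W}\E_{x\sim\mathcal D}[e^{Nf_w(x)}]\,dw .
\]
If $e^{Nf}$ is set to zero outside $\W$, this is the total mass $\int F_{N,\sigma}(\mu)\,d\mu$ of the surrogate.

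\begin{definition}\label{def:cap}
Let $c\in(0,1]$. A \emph{cap} is a convex set $K\subseteq\W$ with nonempty interior, together with a concave function $g:K\to[-1,0]$ that attains the value $0$, such that
\[
\mathbb P_{x\sim\mathcal D}\big(f_w(x)\ge g(w)\big)\ge c\qquad\text{for all }w\in K .
\]
Its \emph{share} is $\min_{0\le N\le3d/\varepsilon}Y_N/Z_N$, where $Y_N=\int_Ke^{Ng(w)}\,dw$.
\end{definition}

For a deterministic objective, $c=1$ and a cap is a concave minorant that reaches the target. The bound $g\ge-1$ only fixes the scale of $f$. The algorithm knows neither $K$ nor $g$, and it cannot test whether a point lies in $K$. The function $f$ may be discontinuous and may have any number of local maxima, inside $K$ or outside it.\\

\noindent\textbf{Contribution.} We introduce Reversible Power Homotopy (Rev-PowerHP) and prove three results.
\begin{enumerate}
\item If there is a cap of share at least $\rho$, Rev-PowerHP succeeds with high probability in $\mathrm{poly}(d,\log(1/\varepsilon))\,\rho^{-4}c^{-5}$ evaluations, however ill-conditioned the cap is (Theorem \ref{thm:general}).
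\item If $K$ contains a ball of radius $r$, it needs only $\mathrm{poly}(d,1/r,1/\varepsilon)\,\rho^{-1}c^{-2}$ evaluations (Theorem \ref{thm:linear}). Here $\rho$ may be the total share of several disjoint caps of this kind, so the number of equivalent optima does not enter.
\item The factor $\rho^{-1}$ is necessary, and in the first result concavity cannot be weakened to star-concavity (Theorem \ref{thm:lower}).
\end{enumerate}
The polynomials have high degree, which we have not tried to reduce.\\

\noindent\textbf{Related Work.} Annealing optimizes concave functions in polynomial time \cite{KV}, and also functions that are uniformly close to concave ones \cite{BLNR}. Star-concave functions can be optimized by other means \cite{LV16}. The hitting-time bound of \cite{ZLC} requires expansion of all sets that avoid the target. The annealing theorem of \cite{HMRW} uses weak Poincar\'e inequalities for the Gibbs measures themselves. Other recent analyses of smoothed, transformed objectives include \cite{Jang,Yi}.

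The closest results concern simulated tempering. Woodard, Schmidler and Huber \cite{WSH} bound its mixing time through a persistence parameter that resembles our share. They need a partition of the space into pieces that all mix rapidly. Ge, Lee and Risteski \cite{GLR} treat mixtures of translates of one strongly log-concave density, and estimate the normalizing constants stage by stage. Under our hypothesis the chain need not mix, and $Z_N$ need not be accurately estimable.

Our ingredients have separate histories. They are simulated tempering with regeneration \cite{MP,GT}, flat-histogram weights \cite{WL}, difference proposals \cite{tB}, and pseudo-marginal moves \cite{AR}. Backtracking and population methods on trees go back to \cite{SJ,AV}. The energy argument comes from electrical networks \cite{LP}. Drawing conclusions from a small Dirichlet form without mixing is the theme of \cite{LMRRW}, and was combined with backtracking in \cite{Roh}. Lemma \ref{lem:directions} is in the spirit of the analyses of coordinate hit-and-run \cite{LaV,NS}. To our knowledge, the new points are the guarantee from the mass of a single cap, and the proof that both the weights and the geometry can be learned while the rest of the landscape is arbitrary.

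\section{Rev-PowerHP: The Proposed Method}
\subsection{Motivations}
Three difficulties shape the method.

First, a walker that starts in the cap can leak into the rest of the landscape. If the power only increases, a loss of a factor $\rho$ at each of $m$ powers threatens a total loss of $\rho^m$. We therefore let the power move both ways, reversibly. The cap then acts as a wire from power zero to the target, and attaching more material to a wire cannot lower its conductance.

Second, the different powers must be given suitable weights. Multiplying estimates of consecutive ratios of $Z_N$ would again compound the errors. We instead compare every power directly with power zero, and lower its weight only when it is visited too often.

Third, the steps must fit the shape of the cap, although most of the sampled points may lie outside it. We do not estimate a covariance. We step along the difference of two stored points, which is a useful direction when both come from the cap.

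\subsection{Moves and Excursions}
Let $N_0=0$ and $N_j=(1+1/d)^{j-1}$ for $j\ge1$. Let $m$ be the least index with $N_m\ge2d/\varepsilon$. Then $N_m\le3d/\varepsilon$ and
\[
d\log(2d/\varepsilon)\le m\le2+2d\log(2d/\varepsilon).
\]
We call $j$ the \emph{level} and abbreviate $Z_{N_j}$ and $Y_{N_j}$ to $Z_j$ and $Y_j$.

Fix a top level $J\le m$ and weights $\omega_0=1$ and $\omega_1,\dots,\omega_J>0$. A \emph{state} is a triple $s=(j,w,x)$. The algorithm only needs to remember $j$, $w$ and $f_w(x)$. Let $\pi$ be the measure with density
\begin{equation}\label{pi}
\pi(j,w,x)=\omega_j\,e^{N_jf_w(x)},\qquad 0\le j\le J,\ w\in\W,
\end{equation}
with respect to $dw\,\mathcal D(dx)$ on each level. The density is zero at all other states.

A \emph{move} from $s$ proposes a state $s'$ and accepts it with probability $\min\{1,\pi(s')/\pi(s)\}$. With probability $1/4$ each, the proposal is $(j+1,w,x)$ or $(j-1,w,x)$. With probability $1/2$, it is $(j,w+v,x')$, where $x'$ is a fresh sample and $v$ has a symmetric law $q_j$. The resulting kernel $\mathsf P$ is reversible for $\pi$.

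At level $0$ we take $v=0$. For $j\ge1$, the law $q_j$ uses an integer $H$ and a \emph{pool} $\mathcal P_{j-1}$ of stored points:
\begin{equation}\label{step}
v=\sigma\zeta b,\qquad \zeta\sim\mathcal N(0,1),\qquad \sigma\text{ uniform on }\{1,2^{-1},\dots,2^{-H}\}.
\end{equation}
With probability $1/2$, the direction $b$ is a uniformly random coordinate vector. Otherwise it is the difference of two independent uniform elements of $\mathcal P_{j-1}$, or $0$ if that pool is empty.

An \emph{excursion} with killing rate $\lambda\in(0,1)$ starts at $(0,w,x)$, with $w$ uniform on $\W$ and $x\sim\mathcal D$, and makes one move. Whenever it has just moved to a state $(j,w,x)$, including after a rejection, one of three things happens.
\begin{itemize}
\item If $j=0$, the excursion ends. We say that it \emph{returns}.
\item If $j\ge1$ and $f_w(x)\ge-\varepsilon$, it ends and \emph{succeeds}.
\item Otherwise it records a \emph{visit} to level $j$. It is then \emph{killed} with probability $\lambda$, and makes another move if it survives.
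\end{itemize}

\subsection{Our Algorithm}
Algorithm \ref{alg} starts with generous weights and opens the levels one at a time. A round contains at most $2nm+1$ visits, so the whole run uses at most $12m^3n$ moves and evaluations. Each move takes $O(d)$ arithmetic operations.

\begin{algorithm}[h]
\caption{Reversible Power Homotopy (Rev-PowerHP).}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Accuracy $\varepsilon$, killing rate $\lambda$, integers $k$ and $H$.
\STATE Set $n=\lceil k/\lambda\rceil$, $J=1$, and $\omega_j=e^j$ for $0\le j\le m$.
\STATE Let $\mathcal P_0$ consist of $k$ independent uniform points of $\W$.
\WHILE{$J\le m$ and fewer than $3m^2$ rounds have been run}
\STATE Start a round: run $n$ independent excursions in turn, counting the visits to each level.
\STATE If an excursion succeeds, stop and \textbf{return} its point $w$.
\STATE If the count of a level $j$ exceeds $2n$, interrupt the round and halve $\omega_j$.
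\STATE If the round is completed, let $\mathcal P_J$ be the points at which its excursions were killed on level $J$, and increase $J$ by one.
\ENDWHILE
\STATE \textbf{Return} failure.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
The analysis has two parts. Section \ref{sec:fixed} holds the weights and pools fixed. It shows that if excursions are short on average and rarely succeed, then they cover most of the cap at the top level. Section \ref{sec:global} gives the resulting guarantees for the whole algorithm. The proofs are in the appendix. Throughout, $C$ denotes a sufficiently large universal constant, and $\delta=10^{-4}m^{-2}$.

\subsection{Excursions Along a Cap}\label{sec:fixed}
For a cap $(K,g)$, let $p_j=e^{N_jg}\mathbf 1_K/Y_j$. This is a log-concave probability density. The \emph{condition number} of the cap is the maximum over $1\le j\le m$ of the ratio between the largest and smallest standard deviations of $p_j$ along unit directions.

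\begin{lemma}\label{lem:cap}
Every cap has the following properties.
\begin{enumerate}
\item[(i)] $Y_{j+1}\ge Y_j/e$ and $p_{j+1}\le e\,p_j$ for $0\le j<m$.
\item[(ii)] The set $\{g\ge-\varepsilon\}$ has probability at least $1/2$ under $p_m$.
\item[(iii)] If $K$ contains a ball of radius $r$, then for $1\le j\le m$ the standard deviation of $p_j$ along any unit direction lies in $[r\varepsilon/(9d^2),\sqrt d\,]$.
\end{enumerate}
\end{lemma}

For a density $p$ and a function $\phi$, put
\[
D(v)=\int\big(\phi(w+v)-\phi(w)\big)^2\min\{p(w),p(w+v)\}\,dw .
\]
A step law $q$ is \emph{$A$-connecting for $p$} if every measurable $\phi:\R^d\to[0,1]$ satisfies
\begin{equation}\label{connecting}
\Var_p(\phi)\le\delta+A\int D(v)\,q(dv).
\end{equation}
Let $\Sigma$ be the covariance of $p$. Vectors $b_1,\dots,b_l$ form an \emph{$a$-frame for $p$}, where $a\ge1$, if
\[
\|\Sigma^{-1/2}b_i\|\le a\ \text{ for all }i,\qquad \sum_ib_ib_i^\top\succeq a^{-2}\Sigma .
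\]

\begin{lemma}\label{lem:directions}
There is a universal constant $C_0$ with the following property. Let $b_1,\dots,b_l$ be an $a$-frame for a log-concave density $p$. Let $\tau=\delta/(C_0dla)$, and let $U_i$ be the uniform law on the segment $[0,\tau]b_i$. If $q\ge\beta\sum_iU_i$, then $q$ is $A$-connecting for $p$ with $A=Cd^3l^2a^4/(\beta\delta^2)$.
\end{lemma}

Let $\alpha$ be the probability that an excursion succeeds, and let $V_j$ be its expected number of visits to level $j$. Let $u(s)$ be the probability that an excursion which has just moved to $s$ ends by returning. Thus $u=1$ on level $0$, and $u=0$ on successful states. The \emph{energy} is
\[
\mathcal E=\frac12\iint\big(u(s)-u(s')\big)^2\,\pi(ds)\,\mathsf P(s,ds').
\]

\begin{lemma}\label{lem:excursion}
The following hold for any objective $f\le0$.
\begin{enumerate}
\item[(i)] The expected number of visits to a set $S$ of states on levels $1,\dots,J$ is $(1-\lambda)^{-1}\int_Su\,d\pi$. In particular, $V_j\le\omega_jZ_j$.
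\item[(ii)] $\mathcal E\le\alpha+\lambda\sum_{j=1}^JV_j$.
\item[(iii)] Let $X_j$ count the visits of $n$ independent excursions to level $j$. If $V_j\le1$, then $\mathbb P(X_j>2n)\le e^{-n\lambda/6}$. If $V_j>4$, then $\mathbb P(X_j\le2n)\le e^{-n\lambda/6}$.
\end{enumerate}
\end{lemma}

The bound in (ii) involves only the time that an excursion actually spends on each level. Mass that it never reaches costs nothing. This is the source of the linear dependence on $1/\rho$ below.

For a cap $(K,g)$ and $w\in K$, define $\bar u_j(w)=\E_x[\,u(j,w,x)\mid f_w(x)\ge g(w)\,]$. When there are several caps, a superscript $i$ marks the quantities that belong to the $i$th one.

\begin{lemma}\label{lem:energy}
Consider finitely many caps with disjoint domains, and numbers $\rho_i>0$ such that $\omega_jY_j^i\ge\rho_i/2$ for $0\le j\le J$. Suppose that $q_j$ is $A$-connecting for $p_j^i$ for all $i$ and $1\le j\le J$, where $A\ge1$. Then
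\[
\sum_i\rho_i\int(1-\bar u_J^i)^2\,p_J^i\,dw\ \le\ 6\cdot10^{-4}\sum_i\rho_i+\frac{48mA}{c^2}\,\mathcal E .
\]
\end{lemma}

The last lemma shows that a pool supplies good directions, whatever else it contains.

\begin{lemma}\label{lem:pool}
Let $p$ be a log-concave density, and let $S$ be a set of probability at least $0.98$ under $p$. Form a pool by at least $90m/\gamma$ independent trials. Suppose that each trial adds at most one point, with a sub-probability law that dominates $\gamma\,p\mathbf 1_S\,dw$. Then, with probability at least $1-e^{-10m}$, the pool contains $20m$ disjoint pairs whose differences form a $20\sqrt d$-frame for $p$.
\end{lemma}

\subsection{Convergence to the Global Optimum}\label{sec:global}
Recall that $m=O(d\log(2d/\varepsilon))$.

\begin{theorem}\label{thm:general}
Suppose that there is a cap of share at least $\rho$. Run Algorithm \ref{alg} with
\[
k=\Big\lceil\frac{1000m}{\rho c}\Big\rceil,\qquad H=\lceil C\log m\rceil,\qquad\lambda=\frac{\rho c^2}{Cm^{13}Hk^2}.
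\]
It succeeds with probability at least $1-e^{-m}$, and it uses $O(m^{20}\rho^{-4}c^{-5})$ evaluations.
\end{theorem}

\begin{theorem}\label{thm:linear}
Suppose that there are finitely many caps with disjoint domains whose shares sum to at least $\rho$. Suppose that each domain contains a ball of radius $r$, and that each condition number is at most $\kappa$. Run Algorithm \ref{alg} with
\[
k=1000m,\qquad H=\Big\lceil C\log\frac m{r\varepsilon}\Big\rceil,\qquad\lambda=\frac{\rho c^2}{Cm^{12}H\kappa^2}.
\]
It succeeds with probability at least $1-e^{-m}$, and it uses $O(m^{16}H\kappa^2\rho^{-1}c^{-2})$ evaluations. One may always take $\kappa=9d^{5/2}/(r\varepsilon)$.
\end{theorem}

\begin{remark}
The parameters require only lower bounds on $\rho$, $c$ and $r$, and an upper bound on $\kappa$. Success is observable, so these bounds can also be guessed by doubling.
\end{remark}

The target value need not be known if the cap fills a fixed fraction of every superlevel set. The next two corollaries refer to the original, unclipped objective.

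\begin{corollary}\label{cor:unknown}
Let $0\le f\le1$. Let $K\subseteq\W$ be convex with nonempty interior, and let $g:K\to[0,1]$ be concave with an unknown maximum $M$. Suppose that $\mathbb P(f_w(x)\ge g(w))\ge c$ on $K$, and that
\begin{equation}\label{levelsets}
\vol\{w\in K:g(w)\ge t\}\ \ge\ \rho\int_{\W}\mathbb P\big(f_w(x)\ge t\big)\,dw\qquad\text{for all }t<M .
\end{equation}
Then $\lceil\log_2(1/\varepsilon)\rceil$ runs with the parameters of Theorem \ref{thm:general} find a value at least $M-2\varepsilon$, with probability at least $1-me^{-m}$.
\end{corollary}

Finally, we return to problem (\ref{problem}).

\begin{corollary}\label{cor:aligned}
Let $w^*$ maximize $G$ and let $R>0$. Suppose that the target satisfies $M-\varepsilon>\sup_{\|w-w^*\|\ge R}\Psi(w)$, and that $\min(f-M,0)$ satisfies the hypotheses of Theorem \ref{thm:general} or Theorem \ref{thm:linear}. Then, with the probability and cost stated there, Rev-PowerHP returns a point within distance $R$ of $w^*$.
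\end{corollary}
\begin{proof}
Samples are fresh, so almost surely every observed value satisfies $f_w(x)\le\Psi(w)$. The returned point therefore has $\Psi(w)\ge M-\varepsilon$.
\end{proof}

When $w^*\in\W$, the Lipschitz and alignment assumptions of \cite{Xu} supply such a target and cap for small $\varepsilon$. Take $M$ slightly below $\Psi(w^*)$, and let $g$ be constant on a small ball around $w^*$. The corollary therefore applies to every problem of that kind, and the share of the best cap bounds its cost.

\section{Examples and Lower Bounds}
\subsection{Examples}
Here $f$ is deterministic. Unless stated otherwise, $g:\W\to[-1,0]$ is concave with maximum $0$. As the proof of Corollary \ref{cor:unknown} shows, condition (\ref{levelsets}) implies a share of at least $\rho$.

\emph{Arbitrary decoys.} Let $f=\max(g,h)$, where $h$ is any measurable function with $\vol\{h\ge t\}\le B\vol\{g\ge t\}$ for all $t<0$. The share is at least $1/(1+B)$. A value at least $-\varepsilon$ is therefore found in $\mathrm{poly}(d,B,\log(1/\varepsilon))$ evaluations. There is no condition on the number, shape or separation of the peaks of $h$.

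\emph{Approximate concavity.} If $g\le f\le g+\Delta$, the share is at least $e^{-3d\Delta/\varepsilon}$. This recovers the polynomial guarantee of \cite{BLNR} for $\Delta=O(\varepsilon/d)$, with a worse polynomial.

\emph{Growth in an unknown norm.} Suppose that $\max f=0$ and $f(w)\ge-\|w-w^*\|_\circ\ge-1$ on $\W$, for some norm $\|\cdot\|_\circ$. Theorem \ref{thm:linear} with target $-\varepsilon$ finds a $2\varepsilon$-optimal point in
\[
\mathrm{poly}(d,1/\varepsilon)\cdot\sup_{t\ge\varepsilon}\frac{\vol\{f\ge-t\}}{\vol\{w\in\W:\|w-w^*\|_\circ\le t\}}
\]
evaluations. This is a volume analogue of the packing bounds in Lipschitz optimization \cite{Munos}. It has no additional factor exponential in $d$, and the algorithm does not know the norm.

\emph{Symmetry.} Suppose that $\W$ splits, up to a null set, into convex cells that each contain a ball of radius $r$. Suppose that $f$ is concave on each cell, with values in $[-1,0]$ and maximum $0$, and that the cells are related by volume-preserving symmetries of $f$. Then the shares sum to $1$, even if there are exponentially many cells.

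\subsection{Lower Bounds}
A function $g\le0$ is \emph{star-concave} about $w^*$ if $g(w^*+\theta(w-w^*))\ge\theta g(w)$ for all $w$ and all $\theta\in[0,1]$.

\begin{theorem}\label{thm:lower}
Consider randomized algorithms for deterministic objectives.
\begin{enumerate}
\item[(i)] Let $\rho\in(0,1)$. Suppose that an algorithm succeeds with probability at least $1/2$ whenever there is a cap with share at least $\rho$, condition number at most $2$, and a domain containing a ball of radius $\rho^{1/d}/4$. Then it needs at least $1/(4\rho)$ evaluations.
\item[(ii)] Let $\varepsilon=2^{-d}$. For every algorithm that makes at most $2^d/20$ evaluations, there is an objective $f\le0$ on which it succeeds with probability less than $1/3$, although $f$ has a star-concave minorant $g:\W\to[-1,0]$ with maximum $0$ and share at least $1/5$.
\end{enumerate}
\end{theorem}

In the instance for (i), the cap holds at least half of the mass at every power $N\ge\log(1/\rho)$. Dominance at large powers alone is therefore not enough. Part (ii) contrasts with \cite{LV16}, where a star-concave function on its own is optimized in $\mathrm{poly}(d,\log(1/\varepsilon))$ evaluations.

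\section{Conclusion}
A concave cap that keeps an inverse-polynomial share of the mass at every power up to $3d/\varepsilon$ makes its maximum value reachable in polynomial time, whatever the rest of a deterministic landscape looks like. For caps whose domains are not too thin, the cost is linear in the inverse share, which is optimal.

We do not know whether the factor $\rho^{-4}$ in Theorem \ref{thm:general} can be reduced to $\rho^{-1}$. Our proof relies on moves that lower the power, but we have not shown that every monotone schedule fails. The share can be exponentially small, and we give no bound on it for the phase retrieval and neural network problems tested in \cite{Xu}.

\section{Appendix}
\subsection{Facts About Log-Concave Densities}
A density is \emph{isotropic} if it has mean $0$ and covariance $I$. We use three published facts.
\begin{enumerate}
\item[(F1)] For a log-concave probability density $p$ and a Lipschitz function $\phi$, we have $\Var_p(\phi)\le C\,\E_p\|w\|^2\cdot\E_p\|\nabla\phi\|^2$ \cite{KLS,Bob}.
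\item[(F2)] An isotropic log-concave density on $\R^d$ satisfies $p(v)\ge e^{-Cd}\sup p$ whenever $\|v\|\le1/9$ \cite[Theorem 5.14]{LV07}.
\item[(F3)] The marginal of an isotropic log-concave density along a unit direction has density at most $1$ \cite[Lemma 5.5]{LV07}.
\end{enumerate}

\subsection{Proof of Lemma \ref{lem:cap}}
\begin{proof}
Parts (i) and (ii) are standard annealing estimates, as in \cite{KV}. Let $g(w_0)=0$. For $\theta\in(0,1]$ and $w\in K$, concavity gives
\begin{equation}\label{contract}
g(w_0+\theta(w-w_0))\ge\theta g(w).
\end{equation}
A change of variables yields $Y_{N/\theta}\ge\theta^dY_N$, so $N^dY_N$ is nondecreasing. Hence $Y_{j+1}\ge(1+1/d)^{-d}Y_j\ge Y_j/e$ for $j\ge1$. For $j=0$ the same bound follows from $g\ge-1$. Since $g\le0$, we also get $p_{j+1}\le ep_j$.

Differentiating $\log(N^dY_N)$ gives $\E_{p_m}[-g]\le d/N_m\le\varepsilon/2$. Markov's inequality proves (ii).

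The upper bound in (iii) is the diameter of $\W$. For the lower bound, (\ref{contract}) shows that $\{g\ge-1/N_j\}$ contains a ball of radius $r/N_j$. Take $y$ in this ball and $X\sim p_j$, and set $X'=(1-1/d)X+y/d$. By concavity, $N_jg(X')\ge N_jg(X)-1/2$. The density of $X'$ is therefore at most $(1-1/d)^{-d}e^{1/2}p_j\le7p_j$. If $p_j$ has standard deviation $\sigma_z$ along the unit vector $z$, then
\[
\langle z,y-\E X\rangle^2/d^2=\big(\E\langle z,X'-\E X\rangle\big)^2\le\E\langle z,X'-\E X\rangle^2\le7\sigma_z^2 .
\]
Taking the supremum over $y$ gives $\sigma_z\ge r/(3dN_j)\ge r\varepsilon/(9d^2)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:directions}}
\begin{proof}
The statement is affine invariant, so assume that $p$ is isotropic. Let $Q=\{\sum_it_ib_i:0\le t_i\le\tau\}$, and define
\[
p^-(w)=\inf_{v\in Q}p(w+v).
\]
This function is log-concave, and $p^-\le p$. Put $\theta=9l\tau a=9\delta/(C_0d)$. Every $v\in Q$ has $\|v/\theta\|\le1/9$. By log-concavity and (F2),
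\[
p((1-\theta)w+v)\ge p(w)^{1-\theta}p(v/\theta)^\theta\ge e^{-C\theta d}p(w).
\]
Thus $\int p^-\ge(1-\theta)^de^{-C\theta d}\ge1-\delta$, provided that $C_0$ is large. By the definition of $p^-$,
\begin{equation}\label{shift}
\int\big(\phi(w+v')-\phi(w+v)\big)^2p^-(w)\,dw\le D(v'-v)\qquad\text{for all }v,v'\in Q .
\end{equation}

Let $t_1,\dots,t_l$ be independent and uniform on $[0,\tau]$. Write $D_i=\E D(t_ib_i)$ and $\tilde\phi(w)=\E\,\phi(w+\sum_it_ib_i)$. Add the steps $t_ib_i$ one at a time. Cauchy--Schwarz and (\ref{shift}) then give
\[
\int(\tilde\phi-\phi)^2p^-\le l\sum_iD_i .
\]
The function $\tilde\phi$ is Lipschitz along each $b_i$. These vectors span $\R^d$, so it is Lipschitz. With $v_i=\sum_{i'\ne i}t_{i'}b_{i'}$, for almost every $w$,
\[
\langle b_i,\nabla\tilde\phi(w)\rangle=\tau^{-1}\,\E\big[\phi(w+v_i+\tau b_i)-\phi(w+v_i)\big].
\]
Split this difference at $w+v_i+t_ib_i$ and apply (\ref{shift}) to both parts. This gives $\int\langle b_i,\nabla\tilde\phi\rangle^2p^-\le4D_i/\tau^2$. The frame condition gives $\|\nabla\tilde\phi\|^2\le a^2\sum_i\langle b_i,\nabla\tilde\phi\rangle^2$.

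After normalization, $p^-$ has second moment at most $2d$. Let $\phi_0\in[0,1]$ be the mean of $\tilde\phi$ under this normalized density. By (F1),
\[
\int(\tilde\phi-\phi_0)^2p^-\le Cda^2\tau^{-2}\sum_iD_i .
\]
Consequently,
\[
\Var_p(\phi)\le\delta+\int(\phi-\phi_0)^2p^-\le\delta+(2l+Cda^2\tau^{-2})\sum_iD_i .
\]
Finally, $\sum_iD_i\le\beta^{-1}\int D\,dq$. Substituting the value of $\tau$ completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:excursion}}
\begin{proof}
Let $\mathcal I$ be the set of unsuccessful states on levels $1,\dots,J$.

(i) The starting law of an excursion is the restriction of $\pi$ to level $0$. Its $t$th visit occurs along a path $s_0,s_1,\dots,s_t$ with $s_1,\dots,s_t\in\mathcal I$. By reversibility, this path has weight
\[
(1-\lambda)^{t-1}\pi(ds_0)\prod_{i=1}^t\mathsf P(s_{i-1},ds_i)=(1-\lambda)^{t-1}\pi(ds_t)\prod_{i=1}^t\mathsf P(s_i,ds_{i-1}).
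\]
The reversed path is a way of returning from $s_t$, and it must survive $t$ chances of being killed. Integrating over paths and summing over $t$ gives the measure $(1-\lambda)^{-1}u\,d\pi$ on $\mathcal I$. On successful states, both $u$ and the number of visits vanish. Since $u\le1-\lambda$ on $\mathcal I$, we get $V_j\le\omega_jZ_j$.

(ii) Reversibility gives $\mathcal E=\int u\,(u-\mathsf Pu)\,d\pi$. On $\mathcal I$ we have $u=(1-\lambda)\mathsf Pu$, so the integrand is nonpositive. On successful states it is zero. Level $0$ contributes the probability that an excursion does not return, which is $\alpha+\lambda\sum_jV_j$.

(iii) Let $X$ count the visits of one excursion to level $j$. From any visit onward, the expected number of visits, including that one, is at most $1/\lambda$. Expanding $X^t$ over ordered tuples of visits gives $\E X^t\le t!\,V_j\lambda^{1-t}$ for all integers $t\ge1$. Therefore
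\[
\E e^{\lambda X/4}\le1+\lambda V_j/3,\qquad \E e^{-\lambda X/4}\le1-3\lambda V_j/16 .
\]
By Markov's inequality, the two probabilities are at most $e^{n\lambda(1/3-1/2)}$ and $e^{n\lambda(1/2-3/4)}$, respectively.
\end{proof}

\subsection{Proof of Lemma \ref{lem:energy}}
\begin{proof}
Fix one cap and drop the index $i$. Let $\mathcal E_K$ be the part of $\mathcal E$ that comes from moves whose two positions lie in $K$. Let $S_j=\int D\,dq_j$, where $D$ is formed from $\phi=\bar u_j$ and $p=p_j$. Let
\[
R_j=\int(\bar u_j-\bar u_{j-1})^2\min\{p_j,p_{j-1}\}\,dw .
\]
A proposed move contributes to $\mathcal E$ with weight $\min\{\pi(s),\pi(s')\}$. If $f_w(x)\ge g(w)$, then $\pi(j,w,x)\ge\omega_jY_jp_j(w)\ge\rho p_j(w)/2$. We keep only the moves for which this condition on the sample holds at both ends. That event has probability at least $c$ for a change of level, and at least $c^2$ for a change of position. Jensen's inequality gives
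\begin{equation}\label{EK}
\mathcal E_K\ge\frac{\rho c^2}8\sum_{j=1}^J(S_j+R_j).
\end{equation}

Let $a_j$ and $s_j^2$ be the mean and variance of $\bar u_j$ under $p_j$. Then $a_0=1$ and $s_0=0$. Since $p_j\le ep_{j-1}$, the triangle inequality in $L^2(p_j)$ gives
\[
|a_j-a_{j-1}|\le\|\bar u_j-\bar u_{j-1}\|+\|\bar u_{j-1}-a_{j-1}\|\le\sqrt e\,\big(\sqrt{R_j}+s_{j-1}\big).
\]
It follows that $\|1-\bar u_J\|_{L^2(p_J)}\le\sqrt e\sum_{j=1}^J(\sqrt{R_j}+s_j)$. By (\ref{connecting}), $s_j^2\le\delta+AS_j$. Cauchy--Schwarz and (\ref{EK}) now yield
\[
\int(1-\bar u_J)^2p_J\le6m\sum_{j=1}^J(R_j+\delta+AS_j)\le6m^2\delta+\frac{48mA}{\rho c^2}\,\mathcal E_K .
\]
Multiply by $\rho$ and sum over the caps. Their domains are disjoint, so $\sum_i\mathcal E_{K_i}\le\mathcal E$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pool}}
\begin{proof}
Assume that $p$ is isotropic. By Markov's inequality, $S'=S\cap\{\|w\|\le10\sqrt d\}$ has probability at least $0.97$. On an enlarged probability space, we can mark each trial independently with probability $0.97\gamma$ so that the marked trials add independent points with law $p(\cdot\mid S')$. The expected number of marks is at least $87m$. By Chernoff's bound there are at least $40m$ marks, except with probability $e^{-12m}$.

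Pair the first $40m$ marked points, and let $b_1,\dots,b_{20m}$ be the differences. Their norms are at most $20\sqrt d$. For a fixed unit vector $z$, (F3) gives
\[
\mathbb P\big(|\langle z,b_i\rangle|\le1/10\big)\le0.2/0.97<1/4 .
\]
The unit sphere has a $1/(400\sqrt d)$-net of size at most $(801\sqrt d)^d\le e^{6m}$. Except with probability $e^{6m}4^{-20m}$, every net point $z$ has $|\langle z,b_i\rangle|>1/10$ for some $i$. Every unit vector $z$ then has $|\langle z,b_i\rangle|\ge1/20$ for some $i$. Hence $\sum_ib_ib_i^\top\succeq I/400$, which proves the claim.
\end{proof}

\subsection{Proof of Theorems \ref{thm:general} and \ref{thm:linear}}
\begin{proof}
Choose positive numbers $\rho_i$ with sum $\rho$, each at most the share of the corresponding cap. In Theorem \ref{thm:general} there is only one cap. The stated costs follow from the bound $12m^3\lceil k/\lambda\rceil$, and the value of $\kappa$ follows from Lemma \ref{lem:cap}(iii). It remains to prove success.

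\textbf{Typical rounds.} Imagine that all $n$ excursions of a round are generated in advance, including those that the algorithm never runs. Call the round \emph{typical} if the following three conditions hold:
\begin{itemize}
\item $X_j\le2n$ for every level with $V_j\le1$;
\item $X_j>2n$ for every level with $V_j>4$;
\item if $\alpha\ge\lambda$, some excursion succeeds.
\end{itemize}
By Lemma \ref{lem:excursion}(iii), conditionally on the past, a round is atypical with probability at most $me^{-k/6}+e^{-k}\le e^{-10m}$. We argue on the event that all rounds are typical.

\textbf{The weights stay large enough.} Initially, $\omega_jY_j^i\ge Y_0^i\ge\rho_i$ by Lemma \ref{lem:cap}(i) and $Z_0=1$. The weight $\omega_j$ is halved only if $V_j>1$, which implies $\omega_jZ_j>1$ by Lemma \ref{lem:excursion}(i). After the halving, $\omega_j>1/(2Z_j)$. Thus, at all times,
\begin{equation}\label{invariant}
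\omega_jY_j^i\ge\rho_i/2\qquad\text{for all }i,j .
\end{equation}
Since $Z_j\le1$, the weight $\omega_j$ is halved fewer than $1+j/\log2$ times. So at most $2m^2$ rounds are interrupted. At most $m$ rounds are completed, and the limit of $3m^2$ rounds is never reached.

\textbf{Completed rounds.} Suppose that a typical round is completed without success. Then
\begin{equation}\label{balanced}
V_j\le4\ \text{ for all }j\le J,\qquad\text{and}\qquad\alpha<\lambda .
\end{equation}
Lemma \ref{lem:excursion}(ii) gives $\mathcal E\le5m\lambda$. Suppose in addition that $q_j$ is $A$-connecting for every $p_j^i$ with $1\le j\le J$, and that
\begin{equation}\label{lambda}
\lambda\le10^{-6}\rho c^2/(m^2A).
\end{equation}
Then Lemma \ref{lem:energy} gives
\begin{equation}\label{covered}
\sum_i\rho_i\int(1-\bar u_J^i)^2p_J^i\le10^{-3}\rho .
\end{equation}
This is impossible when $J=m$. Indeed, $\bar u_m^i=0$ on $\{g_i\ge-\varepsilon\}$, so the left side is at least $\rho/2$ by Lemma \ref{lem:cap}(ii). The algorithm must therefore succeed, provided that the step laws are $A$-connecting for some $A$ satisfying (\ref{lambda}).

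To verify this, we use one property of (\ref{step}). For $\tau'\in[2^{-H},1]$, one of the possible values of $\sigma$ lies in $[\tau',2\tau')$. Hence
\begin{equation}\label{dyadic}
\mathrm{Law}(\sigma\zeta)\ \ge\ \frac1{9(H+1)}\,\mathrm{Uniform}[0,\tau'] .
\end{equation}

\textbf{The step laws in Theorem \ref{thm:linear}.} Let $\sigma_-$ and $\sigma_+$ be the smallest and largest standard deviations of $p_j^i$. The coordinate vectors, multiplied by $\sqrt{\sigma_-\sigma_+}$, form an $a$-frame with $l=d$ and $a^2=\sigma_+/\sigma_-\le\kappa$. The segments in Lemma \ref{lem:directions} then have length $\delta\sigma_-/(C_0d^2)$. By Lemma \ref{lem:cap}(iii), this length lies in $[2^{-H},1]$. By (\ref{dyadic}), Lemma \ref{lem:directions} applies with $\beta=1/(18d(H+1))$. It gives $A=O(m^{10}H\kappa^2)$, whatever the pools contain. The chosen $\lambda$ satisfies (\ref{lambda}).

\textbf{The step laws in Theorem \ref{thm:general}.} Call $\mathcal P_j$ \emph{good} if it has at most $16k$ points and contains $20m$ disjoint pairs whose differences form a $20\sqrt d$-frame for $p_{j+1}$. Each of these differences is chosen as the direction with probability at least $1/(512k^2)$. The value of $\tau$ in Lemma \ref{lem:directions} lies in $[2^{-H},1]$. By that lemma and (\ref{dyadic}), a good pool makes $q_{j+1}$ $A$-connecting for $p_{j+1}$ with $A=O(m^{11}Hk^2)$. The chosen $\lambda$ again satisfies (\ref{lambda}).

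We show by induction that the pools are good. The uniform density on $\W$ is at least $\rho p_0\ge\rho p_1/e$. By Lemma \ref{lem:pool}, $\mathcal P_0$ is good except with probability $e^{-10m}$.

Now consider a round with $J<m$ for which the earlier pools are good and (\ref{invariant}) and (\ref{balanced}) hold. These conditions are determined before the round starts, and they imply (\ref{covered}). Let $S=\{w\in K:\bar u_J(w)\ge1/2\}$. Since $p_{J+1}\le ep_J$, the set $S$ has probability at least $1-4e\cdot10^{-3}\ge0.98$ under $p_{J+1}$. By Lemma \ref{lem:excursion}(i), an excursion is killed on level $J$ at $w\in S$ with density at least
\[
\lambda c\,\omega_Je^{N_Jg(w)}\,\bar u_J(w)\ \ge\ \frac{\lambda c\rho}{4e}\,p_{J+1}(w).
\]
We have $n\lambda c\rho/(4e)\ge90m$, so Lemma \ref{lem:pool} applies. Moreover, the number of excursions killed on level $J$ is binomial with mean $n\lambda V_J\le8k$. It exceeds $16k$ with probability at most $e^{-k}$. The pool produced by these $n$ excursions is therefore good, except with conditional probability $2e^{-10m}$. Every pool that the algorithm stores comes from a completed round, which satisfies (\ref{balanced}). This completes the induction.

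\textbf{Failure probability.} A union bound over the initial pool and at most $3m^2$ rounds gives a total failure probability of at most $10m^2e^{-10m}\le e^{-m}$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:unknown}}
\begin{proof}
For $M'\le M$ and $N>0$,
\[
\int_Ke^{N\min(g,M')}\,dw=\int_{-\infty}^{M'}Ne^{Nt}\vol\{g\ge t\}\,dt .
\]
The same identity holds for $f$, with $\int_{\W}\mathbb P(f_w(x)\ge t)\,dw$ in place of the volume. So (\ref{levelsets}) shows that $\min(g-M',0)$ is a cap of share at least $\rho$ for $\min(f-M',0)$. The case $N=0$ follows by continuity.

Bisect the interval $[0,1]$, running the algorithm with the midpoint as its target. Keep the upper half after a success and the lower half after a failure. With probability at least $1-me^{-m}$, every run whose target is at most $M$ succeeds. On that event the upper endpoint stays at least $M$, so the final lower endpoint is at least $M-\varepsilon$. The last successful run has then found a value at least $M-2\varepsilon$. If no run succeeded, then $M\le\varepsilon$ and any observed value will do.
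\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
(i) Let $q=\lfloor\rho^{-1/d}\rfloor$. Divide each axis into $q$ or $q+1$ equal intervals, so that the number $\nu$ of resulting boxes lies in $(1/(2\rho),1/\rho]$. This is possible because refining one axis at most doubles $\nu$. Choose one open box $K$ uniformly at random. Set $f=0$ on $K$ and $f=-1$ elsewhere.

The function $g=0$ on $K$ is a cap of share at least $1/\nu\ge\rho$. Its condition number is at most $2$, and the sides of $K$ have length at least $\rho^{1/d}/2$. Every answer is $-1$ until $K$ is hit. So $T$ evaluations succeed with probability at most $T/\nu\le2\rho T$.

(ii) We use functions that vary rapidly from one ray to the next, as in \cite{LV16}. Choose $w^*$ uniformly in $\W$. Partition the unit sphere into finitely many Borel cells of diameter at most $\eta$. Give each cell an independent label, uniform on $[0,1]$. Let $\xi(w)$ be the label of the direction of $w-w^*$, and let $R(w)=\|w-w^*\|_\infty$. Define
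\[
g(w)=-\xi(w)R(w),\qquad f(w)=-\xi(w)\min\{R(w),1/4\},
\]
with both functions equal to $0$ at $w^*$. Then $g$ is star-concave, and $-1\le g\le f\le g/4$.

The function $\psi(t)=\E e^{-t\xi}=(1-e^{-t})/t$ satisfies $\psi(4t)\ge\psi(t)/4$. Averaging over the labels therefore gives $\E Y_N\ge\E Z_N/4$ for every $N$. As $\eta\to0$, the volume governed by any one label tends to zero, and so do the variances of $Y_N$ and $Z_N$. Both are $1$-Lipschitz in $N$, and both are bounded below on $[0,3d/\varepsilon]$. Hence, for small $\eta$, the share is at least $1/5$ with probability at least $0.99$.

Consider an ideal run of the algorithm in which each new point receives an independent uniform value in $[-1/4,0]$. This run is independent of $w^*$. Each evaluation lies in $\{R<1/4\}$ with probability at most $2^{-d}$, and each new point receives a value at least $-\varepsilon$ with probability at most $4\varepsilon$. Almost surely, no two distinct evaluation points are collinear with $w^*$. For small $\eta$, they therefore use distinct cells with probability at least $0.99$.

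The real run can be coupled to agree with the ideal run until it enters $\{R<1/4\}$ or two distinct points use the same cell. With $T\le2^d/20$ evaluations, its success probability is thus at most $5T2^{-d}+0.01\le0.26$. Conditioning on a share of at least $1/5$ raises this to at most $0.26/0.99<1/3$. Some instance with that share therefore has success probability less than $1/3$.
\end{proof}

\end{document}
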